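# Debiasing the Lasso When Either of Two Regressions Has Few Weak Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference for one coefficient $\beta_j$ in high-dimensional linear regression. Let $\tilde s$ be the number of weak coefficients, those of size $O(\sqrt{\log p/n})$, in the regression of the response on the covariates. Let $\tilde s_j$ be the corresponding number in the regression of the $j$-th covariate on the others. For Gaussian designs with unknown, well-conditioned covariance, we construct in polynomial time a confidence interval of length $O_P(n^{-1/2})$ that is valid when $n\gg(\min\{\tilde s,\tilde s_j\}\log p)^2$. The number of strong coefficients may be of order $n/\log(e+p/n)$. We use no irrepresentable condition, gap in signal sizes or sample splitting. The associated estimator adaptively attains the minimax rate $n^{-1/2}+\min\{\tilde s,\tilde s_j\}\log p/n$. We also treat deterministic designs, and show that the bootstrapped debiased Lasso can have vanishing coverage without the irrepresentable condition.

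## 1 Introduction

A vector of $p$ regression coefficients with $s$ nonzero entries can be estimated consistently from $n\gg s\log p$ observations. A confidence interval of length $n^{-1/2}$ for one entry generally needs many more. This paper asks which coefficients are responsible for the extra cost.

### 1.1 Debiased Lasso

The debiased Lasso is asymptotically normal when $n\gg(s\log p)^2$ (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). For unknown design covariance, Cai and Guo (2017) showed that this order cannot be improved in general.

Let $s_j$ be the sparsity of the $j$-th column of the precision matrix. Sharpening Javanmard and Montanari (2018), Bellec and Zhang (2022) obtained efficient inference for Gaussian designs with bounded spectrum when
$$n\gg\max\{s\log p,\ s_j\log p,\ (\min\{s,s_j\}\log p)^2\}.$$
They also gave a version in terms of the $\ell_1$ norm of that column. Zhu and Bradic (2018), Bradic et al. (2022), Shah and Bühlmann (2023) and Liu et al. (2023) allow one of the two regressions to be dense if the other has sparsity $o(\sqrt n/\log p)$. In all these conditions, strong coefficients count against the square-root budget.

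### 1.2 Bootstrap and strong signals

Li (2017) showed that the bootstrap can remove the bias due to strong coefficients. Theorem 3.4 of that paper, for deterministic designs, requires $n\gg\max\{s\log p,(\tilde s\log p)^2\}$. Theorem 4.3, for Gaussian designs, requires
$$n\gg\max\{s\tilde s\log p,\ (\tilde s\log p)^2,\ s_j\log p\}.$$
Both assume the irrepresentable condition and an $\ell_\infty$ operator norm bound involving the inverse covariance on the support. The improvement in the journal version (Li, 2020) also assumes the irrepresentable condition.

Li et al. (2021) instead make the score vector exactly orthogonal to a screened set that contains all strong signals. Their theory assumes a gap between strong and weak signals and, for Gaussian designs, a sparse precision matrix. It still needs $n\gg(\tilde s\log p)^2$.

We prove that, for Gaussian designs with bounded spectrum, it suffices to have
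$$n\ge Cs_+\log(e+p/n)\quad\text{and}\quad n\gg(\min\{\tilde s,\tilde s_j\}\log p)^2. \tag{1}$$
Here $s_+$ is the number of strong coefficients of $\beta$, and the weak part of $\beta$ is assumed bounded in $\ell_2$ (Theorem 4.3). Thus the square-root restriction concerns only weak signals, and only those of the more favorable regression. The procedure does not need to know which regression that is. Theorem 4.4 gives a matching lower bound.

Our procedure differs from that of Li (2017). Proposition 5.1 shows that some change is necessary once the irrepresentable condition is dropped.

### 1.3 Other related work

Several ingredients of our construction are known.

- We find strong signals by iterated reweighting with SCAD-type weights (Fan and Li, 2001; Zou and Li, 2008; Zhang, 2010; Fan et al., 2018). We work under the sparse Riesz condition of Zhang and Huang (2008).
- Taking the union of two selected sets is the double selection of Belloni et al. (2014).
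- Partially penalized scores appear in Zhang and Zhang (2014) and Li et al. (2021).
- The correlation of two Lasso residuals is due to Ren et al. (2015). Shah and Bühlmann (2023) exploit its symmetry and invert it to obtain intervals.
- Randomized rounding goes back to Raghavan and Thompson (1987). Randomized selection is used for inference by Tian and Taylor (2018) and Zrnic and Jordan (2023).

The main new step is to control a selection made on the same data when it may contain far more than $\sqrt n$ mistakes.

### 1.4 Notations

Write $\langle a,b\rangle_n=a^Tb/n$, $\|a\|_n^2=\langle a,a\rangle_n$ and $\lambda_0=\sqrt{\log p/n}$. The columns of $X$ are $x_k$, and $W=X_{-j}$. For an index set $V$, $1_V$ is its indicator vector and $P_V^\perp$ projects onto the orthogonal complement of $\{x_k:k\in V\}$. Symmetric difference is denoted by $\triangle$.

Throughout, $n,p\to\infty$ with $\log p=o(\sqrt n)$. Limits are taken along arbitrary sequences of models satisfying the stated conditions, so the conclusions are uniform. We abbreviate "with probability tending to one" to w.h.p. The letter $C$ denotes constants depending only on the constant $M$ below. In particular, $C$ never depends on the tuning constant $L$.

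### 1.5 Outline of the paper

Section 2 presents the procedure. Sections 3 and 4 treat deterministic and Gaussian designs. Section 5 gives an example in which the bootstrap fails, and Section 6 discusses limitations. The proofs are in Section 7 and Appendix A.

## 2 Main contents

### 2.1 Debiasing after randomized double selection

The model is $y=X\beta+\epsilon$ with $X\in\mathbb R^{n\times p}$. Given constants $M\ge1$ and $L\ge4M^2$, put
$$K=2M^2,\qquad \lambda_j=L\lambda_0,\qquad \lambda=L^2\lambda_0 .$$
For a response $u$, a penalty level $\mu$ and weights $\omega_k\in[0,1]$, define
$$b_\mu(u,\omega)=\arg\min_b\Big\{\tfrac12\|u-Wb\|_n^2+\mu\sum_k\omega_k|b_k|\Big\}. \tag{2}$$
Let $R_U^\mu(u)=u-Wb_\mu(u,1_{U^c})$ be the Lasso residual when the set $U$ is left unpenalized. Its KKT conditions give
$$W_U^TR_U^\mu(u)=0,\qquad \|W^TR_U^\mu(u)\|_\infty\le n\mu. \tag{3}$$

**Reweighting.** Let $\psi(x)=\min\{1,(2-x)_+\}$ and $i_n=\lceil\log_2n\rceil+1$. Starting from $\omega^{(0)}_k=1$, compute
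$$b^{(i)}=b_\mu(u,\omega^{(i-1)}),\qquad \omega_k^{(i)}=\psi\big(|b_k^{(i)}|/(K\mu)\big),\qquad i=1,\dots,i_n. \tag{4}$$
Denote the final weights by $\omega_\mu(u)$.

**Rounding.** Draw $\xi_k$, $k\ne j$, i.i.d. uniform on $(0,1)$ and independent of the data. For a candidate value $t$ of $\beta_j$, put $u_t=y-tx_j$ and
$$\hat A_t=\{k:\omega_\lambda(u_t)_k<\xi_k\},\qquad \hat B=\{k:\omega_{\lambda_j}(x_j)_k<\xi_k\},\qquad U_t=\hat A_t\cup\hat B .$$
The same $\xi$ is used for every $t$.

**Score.** Set $z_t=R_{U_t}^{\lambda_j}(x_j)$, $r_t=R_{U_t}^\lambda(u_t)$ and
$$G(t)=\langle z_t,r_t\rangle_n,\qquad \nu_t=\frac{\|z_t\|_n\|r_t\|_n}{\sqrt{1-|U_t|/n}} .$$

**Inference.** Run (4) with response $y$, level $\lambda$ and design $X$ in place of $W$. Let $\check\theta$ be the $j$-th entry of the last iterate, and let $\mathcal T=\{t\in\lambda_0^2\mathbb Z:|t-\check\theta|\le3M^3\}$. The estimator and its standard error are
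$$\hat\theta=\arg\min_{t\in\mathcal T}|G(t)|,\qquad \widehat{se}=\frac{\nu_{\hat\theta}}{\sqrt n\,\langle z_{\hat\theta},x_j\rangle_n}.$$
Fix $\alpha\in(0,1)$. Call $t\in\mathcal T$ accepted if $\sqrt n|G(t)|\le\Phi^{-1}(1-\alpha/2)\nu_t$, where $\Phi$ is the standard normal distribution function. The confidence interval $\mathcal I$ is the convex hull of $\hat\theta$ and the accepted points, extended by $\lambda_0^2$ at each end.

Ties may be broken arbitrarily, and all quantities are well defined w.h.p. The procedure takes $O(n\log n)$ weighted Lasso fits.

### 2.2 Main ideas

Write $u=y-\beta_jx_j$ and $\delta=\beta_j-t$, so that $u_t=u+\delta x_j$. Suppose that one of the vectors $u$ and $x_j$ follows a linear model in $W$. Let $V$ be a set that contains the strong signals of this model and is independent of its noise. Lemma 3.2 shows that using a data-dependent set $U$ in place of $V$ adds an error of order $|U\triangle V|\log p/n$ to the score.

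If $\beta$ has few weak signals, we take for $V$ the union of $\hat B$ and the strong set of $\beta$.

If $\beta$ has many weak signals, $\hat A_t$ need not be close to any fixed set. However, $\hat A_{\beta_j}$ is a function of $(W,\epsilon,\xi)$. It is therefore independent of the noise in the regression of $x_j$ on $W$, and we put it into $V$. It remains to compare $\hat A_t$ with $\hat A_{\beta_j}$. The weights are Lipschitz in $t$, and rounding converts this into a bound on $|\hat A_t\triangle\hat A_{\beta_j}|$. The resulting error is a small multiple of $|\delta|$, which the slope of $G$ absorbs.

## 3 Main results: deterministic design

Let $A=\{k\ne j:|\beta_k|\ge4K\lambda\}$ and $s_+=|A|$. Let $\beta^w$ be $\beta_{-j}$ with its entries in $A$ set to zero, and define
$$\tilde s=\max\big\{1,\lceil\|\beta^w\|_1/(4K\lambda)\rceil\big\}. \tag{5}$$
Apart from the convention $\tilde s\ge1$, this is at most the number of nonzero coefficients below $4K\lambda$. It can be much smaller.

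**Condition 3.1.** For some integer $m$ with $C_0(s_++\lambda_j^{-2})\le m\le n$,
$$M^{-1}\|h\|_2\le\|Xh\|_n\le M\|h\|_2\quad\text{whenever }\|h\|_0\le m. \tag{6}$$

**Condition 3.2.** The errors are i.i.d. with mean zero and variance $\sigma^2\ge M^{-2}$, and $\mathbb Ee^{a\epsilon_1}\le e^{a^2M^2/2}$ for all real $a$.

**Condition 3.3.** $\Delta:=\|W\beta^w\|_n\le M$.

**Condition 3.4.** Either the errors are Gaussian or $\|z_{\hat\theta}\|_\infty=o_P(\sqrt n)$.

Here $C_0\geq1$ is a sufficiently large constant depending only on $M$. Condition 3.4 plays the role of Condition 3.5 in Li (2017) and involves only a computed vector. Conditions 3.1 and 3.3 imply
$$\Delta^2\le C\lambda^2\tilde s. \tag{7}$$
Indeed, $\beta^w/(4K\lambda)$ is a convex combination of $\tilde s$-sparse vectors with entries in $\{0,\pm1\}$, so (6) gives (7) when $\tilde s\le m$. When $\tilde s>m$, we have $\lambda^2\tilde s\ge1$ and Condition 3.3 applies.

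### 3.1 Preliminary lemmas

Let $N=m/(300M^4)$, and let $\mathcal U$ be the family of index sets of size at most $N$. For $V\in\mathcal U$, a *$(V,\mu)$-decomposition* of a vector $u$ is a representation $u=Wb^o+f+e$ with
$$\operatorname{supp}(b^o)\subseteq V,\qquad \|f\|_n^2\le N\mu^2,\qquad W_V^Te=0,\qquad \|W^Te\|_\infty\le n\mu/2 .$$
It is *separated* if $|b_k^o|\ge3K\mu$ for all $k\in V$.

In this subsection and in Appendix A, $u$ is a generic response, and the only assumption on the design is (6) for the matrix $W$. The same statements hold for fits that use $X$ in place of $W$.

**Lemma 3.1.** *Suppose $u$ has a separated $(V,\mu)$-decomposition. Then $\omega_\mu(u)$ differs from $1_{V^c}$ in at most $1+\|f\|_n^2/\mu^2$ coordinates, and*
$$\|b^{(i_n)}-b^o\|_2\le2M^2(\mu+\|f\|_n).$$
*If $u'$ also has a separated $(V,\mu)$-decomposition, then $\|\omega_\mu(u)-\omega_\mu(u')\|_2\le\|u-u'\|_n/\mu$.*

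The next lemma assumes a model for only one of the two responses.

**Lemma 3.2.** *Let $\{\mu,\mu'\}=\{\lambda,\lambda_j\}$ and $u=W(a+a^w)+\epsilon$, with $\epsilon$ as in Condition 3.2. Let $a$, $a^w$, $u'\in\mathbb R^n$ and $V\in\mathcal U$ be nonrandom. Assume that $\operatorname{supp}(a)\subseteq V$, that $\|Wa^w\|_n^2\le N\mu^2$, and that $b_{\mu'}(u',1_{U^c})$ is $m/2$-sparse for every $U\in\mathcal U$. Put*
$$q_U=|U\triangle V|+\|Wa^w\|_n^2/\mu^2 .$$
*With probability at least $1-8/p$, simultaneously for all $U\in\mathcal U$,*
$$\|R_U^\mu(u)-P_V^\perp\epsilon\|_n\le C\mu\sqrt{q_U},\qquad \|R_U^{\mu'}(u')-R_V^{\mu'}(u')\|_n\le C\mu'\sqrt{q_U}, \tag{8}$$
$$\big|\langle R_U^{\mu'}(u'),R_U^\mu(u)\rangle_n-\langle R_V^{\mu'}(u'),\epsilon\rangle_n\big|\le\mu'\|a^w\|_1+C\lambda\lambda_jq_U. \tag{9}$$

These lemmas are proved in Sections 7.1 and 7.2.

### 3.2 Validity of the confidence intervals

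**Theorem 3.3.** *There is $L_0=L_0(M)$ such that the following holds for every fixed $L\ge L_0$. Under Conditions 3.1–3.3,*
$$|\hat\theta-\beta_j|+\operatorname{length}(\mathcal I)=O_P\big(n^{-1/2}+\tilde s\log p/n\big).$$
*If also Condition 3.4 holds and $n\gg(\tilde s\log p)^2$, then*
$$(\hat\theta-\beta_j)/\widehat{se}\xrightarrow{d}N(0,1)\qquad\text{and}\qquad\liminf\mathbb P(\beta_j\in\mathcal I)\ge1-\alpha .$$

The proof is in Section 7.3. In contrast with Theorem 3.4 of Li (2017), we need no irrepresentable condition and no $\ell_\infty$ operator norm bound. We also do not need exact sparsity or $s\log p=o(n)$.

## 4 Main results: Gaussian designs

Fix $M_0\ge2$ and take $M=2\sqrt{M_0}(1+M_0)$.

**Condition 4.1.** The rows of $X$ are i.i.d. $N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[M_0^{-1},M_0]$.

**Condition 4.2.** $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $X$, and $\sigma^2\in[M_0^{-1},M_0]$.

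**Condition 4.3.** $\|\beta^w\|_2\le M_0$ and $s_+\log(e+p/n)\le c_0n$.

Here $c_0>0$ is a sufficiently small constant depending only on $M_0$. In this section $L$ is any fixed constant above a threshold depending only on $M_0$.

Condition 4.3 holds for large $n$ if $s\log p=o(n)$. It also holds for every $\beta$ with $\|\beta_{-j}\|_2\le M_0$, however dense, because then $s_+\le M_0^2/(4K\lambda)^2$.

Write $x_j=W\gamma+v$, where $v\sim N(0,\tau^2I_n)$ is independent of $W$ and $\tau^2=1/(\Sigma^{-1})_{jj}$. The vector $\gamma$ is proportional to the off-diagonal part of the $j$-th column of $\Sigma^{-1}$. Let $B=\{k:|\gamma_k|\ge4K\lambda_j\}$, let $\gamma^w$ be $\gamma$ with its entries in $B$ set to zero, and define
$$\tilde s_j=\max\big\{1,\lceil\|\gamma^w\|_1/(4K\lambda_j)\rceil\big\}.$$

### 4.1 Preliminary lemmas

Recall that $\delta=\beta_j-t$, and put
$$\Delta_t=\lambda+\Delta+|\delta|,\qquad \mathcal T_0=\{t\in\lambda_0^2\mathbb Z:|\delta|\le6M^3\}. \tag{10}$$

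**Lemma 4.1.** *Under Conditions 4.1–4.3, w.h.p. Condition 3.1 holds with a nonrandom $m$, the matrix $(W,\,W\beta^w+\epsilon)$ also satisfies (6), and*
$$\|W\beta^w\|_n\le2\sqrt{M_0}\|\beta^w\|_2\le M,\qquad \|W\gamma^w\|_n\le2\sqrt{M_0}\|\gamma^w\|_2\le M .$$

**Lemma 4.2** (Stability of the selection). *Under Conditions 4.1–4.3 there is a sequence $\varepsilon_n\to0$ such that, w.h.p., for all $t\in\mathcal T_0$,*
$$\lambda\lambda_j\,|\hat A_t\triangle\hat A_{\beta_j}|\le C\Delta_t|\delta|/L+\varepsilon_n(|\delta|+n^{-1/2}).$$

These lemmas are proved in Sections 7.4 and 7.5.

### 4.2 Validity and optimality

**Theorem 4.3.** *Assume Conditions 4.1–4.3, and let $s_*=\min\{\tilde s,\tilde s_j\}$.*

*(i) We have $|\hat\theta-\beta_j|+\operatorname{length}(\mathcal I)=O_P(n^{-1/2}+s_*\log p/n)$.*

*(ii) If $n\gg(s_*\log p)^2$, then $\liminf\mathbb P(\beta_j\in\mathcal I)\ge1-\alpha$.*

*(iii) If in addition $\|\beta^w\|_2\to0$, then $(\hat\theta-\beta_j)/\widehat{se}\xrightarrow{d}N(0,1)$.*

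*(iv) If moreover $\|\gamma^w\|_2\to0$ and $s_+=o(n)$, then $n\,\widehat{se}^2=\sigma^2(\Sigma^{-1})_{jj}+o_P(1)$, the usual efficient variance.*

The proof is in Section 7.6. The extra assumptions in (iii) and (iv) hold whenever $n\gg\max\{s,s_j\}\log p$. The table compares the quantities that must be $o(\sqrt n/\log p)$.

| Result | Quantity |
|---|---|
| Zhang and Zhang (2014) | $s$ |
| Bellec and Zhang (2022); Shah and Bühlmann (2023) | $\min\{s,s_j\}$ |
| Li (2017), with irrepresentability and $n\gg s\tilde s\log p$ | $\tilde s$ |
| Li et al. (2021), with screening and a signal gap | $\tilde s$ |
| Theorem 4.3 | $\min\{\tilde s,\tilde s_j\}$ |

For example, let $p=n^2$ and let all weak signals be of order $\lambda_0$. Suppose $\beta$ has $n^{0.9}$ strong and $n^{0.9}$ weak entries, while $\gamma$ has $n^{0.9}$ strong and $n^{0.4}$ weak entries. The first four requirements in the table fail by a power of $n$, but all parts of Theorem 4.3 apply.

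For the lower bound, let $\Theta(k)$ be the set of models satisfying Conditions 4.1–4.3 with both $\tilde s\le k$ and $\tilde s_j\le k$.

**Theorem 4.4.** *Fix $c\in(0,1/2)$, and let $k$ be an integer with $1\le k\le\min\{p^{1/2-c},n/\log p\}$. There is $c'=c'(c)>0$ such that*
$$\liminf\ \inf_{\tilde\theta}\ \sup_{\Theta(k)}\ \mathbb P\big\{|\tilde\theta-\beta_j|\ge c'(n^{-1/2}+k\log p/n)\big\}\ge1/4,$$
*where the infimum is over all estimators. Moreover, any interval with uniform asymptotic coverage at least $1-\alpha$ on $\Theta(k)$ has, at some model in $\Theta(k)$, length at least $c'k\log p/n$ with probability at least $1-2\alpha-o(1)$.*

The proof, in Section 7.7, adapts the mixture construction of Ren et al. (2015), Cai and Guo (2017) and Javanmard and Montanari (2018).

The class $\{\tilde s\le k_1,\ \tilde s_j\le k_2\}$ contains $\Theta(\min\{k_1,k_2\})$. Hence the rate in Theorem 4.3(i) is minimax over this class whenever $\min\{k_1,k_2\}$ lies in the stated range. If $p\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$, that range can be taken to include $\sqrt n$. In this case the threshold $\sqrt n/\log p$ in (1) is of the optimal order.

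## 5 An example where the bootstrap fails

We recall the procedure of Li (2017). Let $\hat\beta$ be the Lasso at level $\lambda$, and let $z=R_\emptyset^{\lambda_j}(x_j)$. Put
$$\hat\beta_j^{DB}=\hat\beta_j+\frac{z^T(y-X\hat\beta)}{z^Tx_j},\qquad \hat\sigma^2=\frac{\|y-X\hat\beta\|_2^2}{n-\|\hat\beta\|_0}.$$
Recompute the debiased estimator from $y^*\sim N(X\hat\beta,\hat\sigma^2I_n)$ to get $\hat\beta_j^{*,DB}$. The interval is $(\hat\beta_j^{DB}-q^*_{1-\alpha/2},\ \hat\beta_j^{DB}-q^*_{\alpha/2})$, where $q^*_a$ is the conditional $a$-quantile of $\hat\beta_j^{*,DB}-\hat\beta_j$.

Let $\Sigma^n=X^TX/n$ and $S=\operatorname{supp}(\beta)$. The irrepresentable condition asks that $\|\Sigma^n_{S^c,S}(\Sigma^n_{S,S})^{-1}\|_\infty$ be bounded by a constant less than one.

**Proposition 5.1.** *Let $\epsilon\sim N(0,I_n)$ and $p=3d+1$, where $\sqrt{n/\log n}\ll d\ll n/(\log n)^2$. Let the bootstrap procedure use $\lambda=L_1\lambda_0$ and $\lambda_j=L_2\lambda_0$, for any constants $L_1\ge1$ and $L_2>0$. For large $n$ there exist $X$ and $\beta$ such that:*

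- *the eigenvalues of $\Sigma^n$ lie in $[1/4,2]$;*
- *$\Sigma^n_{S,S}=I$ and $\|\Sigma^n_{S^c,S}(\Sigma^n_{S,S})^{-1}\|_\infty=1$;*
- *$\beta$ has $2d$ entries equal to one, and its other entries are zero;*
- *the coverage of the bootstrap interval tends to zero.*

The proof is in Section 7.8. This example has no weak signals and $s\log p=o(n)$. Theorem 3.3 applies to it with $M=2$ and $m=n$.

## 6 Discussions

For well-conditioned Gaussian designs, the cost of inference beyond the parametric rate is governed by the smaller of the two numbers of weak signals.

Our assumptions are not weaker than those of Li (2017) in every respect. The irrepresentable condition does not imply (6) or a bounded spectrum. For deterministic designs we assume sub-Gaussian errors instead of four moments. Our cutoff between weak and strong signals has order $\lambda_0$, but its constant may be larger. The order itself cannot be lowered, since all nonzero nuisance coefficients in the proof of Theorem 4.4 are of order $\lambda_0$.

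The tuning requires knowledge of the bound $M$. The constants have not been optimized, and we make no claim about performance in small samples.

## 7 Proofs of main lemmas and theorems

### 7.1 Proof of Lemma 3.1

Let $\ell=\|f\|_n^2/\mu^2$, and let $D_i$ be the set on which $\omega^{(i)}$ differs from $1_{V^c}$. We show by induction that $|D_i|\le2^{-i}|V|+\ell$. This holds for $D_0=V$.

If it holds for $i$, then $|D_i|\le2N$. By Lemma A.1, $b^{(i+1)}$ is $m/2$-sparse and
$$\|b^{(i+1)}-b^o\|_2^2\le2M^4\mu^2(|D_i|+\ell). \tag{11}$$
If $k\in D_{i+1}$, then either $k\notin V$ and $|b_k^{(i+1)}|>K\mu$, or $k\in V$ and $|b_k^{(i+1)}|<2K\mu$. In both cases $|b_k^{(i+1)}-b_k^o|>K\mu$. Since $K^2=4M^4$, (11) gives $|D_{i+1}|\le(|D_i|+\ell)/2$, which completes the induction.

As $|V|\le n$, we have $|D_i|\le1+\ell$ for $i\ge i_n-1$. Together with (11), this proves the first two claims.

Let $d_i$ be the $\ell_2$ distance between the $i$-th weight vectors for $u$ and $u'$. Since $\psi$ is 1-Lipschitz, Lemma A.2 gives
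$$d_i\le\frac{M\|u-u'\|_n+M^2\mu d_{i-1}}{K\mu}\le\frac{\|u-u'\|_n}{2\mu}+\frac{d_{i-1}}2 .$$
The last claim follows from $d_0=0$. ∎

### 7.2 Proof of Lemma 3.2

By Lemma A.3, with probability at least $1-4/p$, $u$ has a $(V,\mu)$-decomposition with $f=Wa^w$ and $e=P_V^\perp\epsilon$. On this event Lemma A.1 applies to $\omega=1_{U^c}$ for every $U\in\mathcal U$, with $q=q_U$. Put $h=b_\mu(u,1_{U^c})-b^o$. Then
$$R_U^\mu(u)=e+f-Wh,$$
which gives the first bound in (8).

Write $r'_U=R_U^{\mu'}(u')$. Lemma A.2 gives
$$\|r'_U-r'_V\|_n\le M\mu'\sqrt{|U\triangle V|}, \tag{12}$$
and hence the second bound in (8).

By (3), $|\langle r'_U,f\rangle_n|\le\mu'\|a^w\|_1$. The vector $h_{U^c}$ has at most $|V\setminus U|+37M^4q_U$ nonzero entries. So (3) and Lemma A.1 also give
$$|\langle r'_U,Wh\rangle_n|\le\mu'\|h_{U^c}\|_1\le C\mu'\sqrt{q_U}\,\|h\|_2\le C\mu\mu'q_U .$$
Since $P_V^\perp r'_V=r'_V$, the remaining term is
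$$\langle r'_U,e\rangle_n=\langle r'_V,\epsilon\rangle_n+\langle P_V^\perp(r'_U-r'_V),\epsilon\rangle_n .$$

Fix $U$ with $|U\triangle V|=k\ge1$. By (12), the last inner product is sub-Gaussian with variance proxy $M^4\mu'^2k/n$. Its absolute value therefore exceeds $2M^2\mu'\lambda_0k$ with probability at most $2p^{-2k}$. There are at most $p^k$ such sets, and $\sum_{k\ge1}2p^{-k}\le4/p$. Since $\lambda_0\le\mu$ and $k\le q_U$, (9) follows. ∎

### 7.3 Proof of Theorem 3.3

We use the notation (10), with $u=y-\beta_jx_j$. The bounds in Steps 1–3 hold w.h.p., simultaneously for all real $t$ with $|\delta|\le6M^3$. For large $n$, $\Delta_t\le8M^3$ in this range.

Every reference or selected set below has size at most $s_++C\lambda_j^{-2}$, and every vector $f$ has $\|f\|_n\le C$. We choose $C_0$ so large that these sets belong to $\mathcal U$ and $\|f\|_n^2\le N\lambda_j^2$.

**Step 1: the pilot and the selected sets.** Apply Lemma A.3 to $y$ and $X$ with the set $\{k\le p:|\beta_k|\ge4K\lambda\}$. It gives a separated decomposition at level $\lambda$, with $\|f\|_n\le\Delta+4KM\lambda$ and $|b_j^o-\beta_j|\le4K\lambda$. By Lemma 3.1,
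$$|\check\theta-\beta_j|\le2M^3+o(1).$$
Hence $\mathcal T\subseteq\mathcal T_0$, and $\mathcal T$ contains every grid point within $1/2$ of $\beta_j$.

Lemma A.3 also gives a separated $(A,\lambda)$-decomposition of $u$. It yields one for every $u_t$, with $f=W\beta^w+\delta x_j$ and $\|f\|_n\le M\Delta_t$. The vector $x_j$ has the separated $(\emptyset,\lambda_j)$-decomposition with $f=x_j$ and $e=0$. A coordinate of weight zero is always selected, and one of weight one never is. Lemma 3.1 therefore gives
$$|\hat A_t\triangle A|\le\|\omega_\lambda(u_t)-1_{A^c}\|_0\le C\Delta_t^2/\lambda^2,\qquad |\hat B|\le C/\lambda_j^2. \tag{13}$$
Put $V=A\cup\hat B$ and $z^o=R_V^{\lambda_j}(x_j)$. These do not depend on $\epsilon$, and $|U_t\triangle V|\le C\Delta_t^2/\lambda^2$.

For $U\in\mathcal U$, the fit $g=b_{\lambda_j}(x_j,1_{U^c})$ is $m/2$-sparse by Lemma A.1. Its residual $z=x_j-Wg$ satisfies $\|z\|_n\ge M^{-1}$ by (6), and $\|z\|_n\le\|x_j\|_n$ by comparison with the zero fit. The KKT conditions give $\langle z,Wg\rangle_n\ge0$. Hence
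$$M^{-1}\le\|z\|_n\le M,\qquad M^{-2}\le\langle z,x_j\rangle_n\le M^2. \tag{14}$$
These bounds apply to $z^o$ and to every $z_t$.

**Step 2: the slope.** Let $\bar r_t=R_{U_t}^\lambda(u)$ and
$$g_t=b_\lambda(u_t,1_{U_t^c})-b_\lambda(u,1_{U_t^c}),$$
so that $r_t=\bar r_t+\delta x_j-Wg_t$. Conditionally on $\xi$, Lemma A.3 gives $(V,\lambda)$-decompositions of $u$ and of every $u_t$. By Lemma A.1, both fits are $m/2$-sparse and have at most $C\Delta_t^2/\lambda^2$ nonzero entries outside $U_t$. By Lemma A.2, $\|g_t\|_2\le M^2|\delta|$ and $\|r_t-\bar r_t\|_n\le2M|\delta|$. Using (3) and $\lambda_j/\lambda=1/L$, we get
$$\big|G(t)-\delta\langle z_t,x_j\rangle_n-\langle z_t,\bar r_t\rangle_n\big|\le\lambda_j\|(g_t)_{U_t^c}\|_1\le C\Delta_t|\delta|/L. \tag{15}$$

**Step 3: the noise.** Condition on $\xi$ and apply Lemma 3.2 with $u'=x_j$, $\mu=\lambda$ and $a^w=\beta^w$. Here $q_{U_t}\le C\Delta_t^2/\lambda^2$. By (8),
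$$\|r_t-P_V^\perp\epsilon\|_n+\|z_t-z^o\|_n\le C\Delta_t. \tag{16}$$
In particular, $\nu_t\le C$. By (9), (5) and (7),
$$|\langle z_t,\bar r_t\rangle_n-\langle z^o,\epsilon\rangle_n|\le C\lambda\lambda_j\tilde s+C\delta^2/L .$$
Combining this with (15), we obtain for all $t\in\mathcal T_0$
$$\big|G(t)-\delta\langle z_t,x_j\rangle_n-\eta\big|\le C\Delta_t|\delta|/L+C\lambda\lambda_j\bar s+o(1)(|\delta|+n^{-1/2}), \tag{17}$$
with $\eta=\langle z^o,\epsilon\rangle_n=O_P(n^{-1/2})$ and $\bar s=\tilde s$.

The last term of (17) is not needed yet. We include it because Steps 4 and 5 apply to any $\eta=O_P(n^{-1/2})$ and any $\bar s$ for which (17) holds.

**Step 4: the rate.** Choose $L_0$ so that $C\Delta_t/L\le1/(4M^2)$ in (17). Let $\rho=|\eta|+C\lambda\lambda_j\bar s+n^{-1/2}$. By (14) and (17), for large $n$,
$$\frac{|\delta|}{2M^2}-\rho\le|G(t)|\le2M^2|\delta|+\rho\qquad(t\in\mathcal T).$$
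Let $t_0$ be a grid point nearest to $\beta_j$. Since $\lambda_0^2=o(n^{-1/2})$, we have $|G(\hat\theta)|\le|G(t_0)|\le2\rho$. Hence $|\hat\theta-\beta_j|\le6M^2\rho$. Every accepted point has $|G(t)|=O(n^{-1/2})$, and so lies within $O(\rho)$ of $\beta_j$. This proves the rate $n^{-1/2}+\bar s\log p/n$ for both the error and the length.

**Step 5: reduction to a limit theorem.** Suppose that $\bar s\log p=o(\sqrt n)$ and
$$\sqrt n\,\eta/\nu_{t_0}\xrightarrow{d}N(0,1),\qquad 1/\nu_{t_0}=O_P(1). \tag{18}$$
By (17), $G(t_0)=\eta+o_P(n^{-1/2})$. Thus $t_0$ is accepted with probability tending to $1-\alpha$, and in that event $\beta_j\in\mathcal I$.

Suppose also that $\Delta\to0$, and put $H=\langle z^o,x_j\rangle_n$. By (13), (16) and (17), any random grid point $t=\beta_j+O_P(n^{-1/2})$ satisfies
$$G(t)=\delta H+\eta+o_P(n^{-1/2}),\qquad \langle z_t,x_j\rangle_n=H+o_P(1),\qquad \nu_t=\nu_{t_0}+o_P(1).$$
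At the grid point nearest to $\beta_j+\eta/H$ we get $G=o_P(n^{-1/2})$. Hence $G(\hat\theta)=o_P(n^{-1/2})$. Taking $t=\hat\theta$ now gives
$$\hat\theta-\beta_j=\eta/H+o_P(n^{-1/2}).$$
By (18), $(\hat\theta-\beta_j)/\widehat{se}\xrightarrow{d}N(0,1)$.

**Step 6: verification of (18).** Let $\tilde s\log p=o(\sqrt n)$. Then $\Delta\to0$ by (7). Since the errors have bounded fourth moments and $V$ does not depend on them,
$$\|P_V^\perp\epsilon\|_n^2=\sigma^2(1-|V|/n)+O_P(n^{-1/2}).$$
With (13) and (16), this gives $\nu_{t_0}=\sigma\|z^o\|_n+o_P(1)$, where $\sigma\|z^o\|_n\ge M^{-2}$.

For Gaussian errors, $\sqrt n\,\eta/(\sigma\|z^o\|_n)$ is exactly standard normal. Otherwise, Condition 3.4 and (16) at $t=\hat\theta$ give $\|z^o\|_\infty=o_P(\sqrt n)$. Lyapunov's theorem then applies conditionally on $\xi$. ∎

### 7.4 Proof of Lemma 4.1

An $n\times k$ standard Gaussian matrix has all singular values in $[\sqrt n-\sqrt k-x,\ \sqrt n+\sqrt k+x]$ with probability at least $1-2e^{-x^2/2}$ (Vershynin, 2010, Corollary 5.35).

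Take $x=\sqrt n/4$ and $m=\lfloor c_1n/\log(e+p/n)\rfloor$. For a small absolute constant $c_1$, we have $m\le n/16$ and $\binom p{m\wedge p}\le e^{n/64}$. A union bound shows that any $n\times p$ matrix $Z$ with i.i.d. $N(0,\Sigma')$ rows satisfies, w.h.p.,
$$\tfrac12\|\Sigma'^{1/2}h\|_2\le\|Zh\|_n\le\tfrac32\|\Sigma'^{1/2}h\|_2\qquad(\|h\|_0\le m).$$

This gives (6) for $X$. The matrix $(W,W\beta^w+\epsilon)$ equals $(W,\epsilon)Q$, where $Q$ and $Q^{-1}$ have operator norm at most $1+M_0$. So it also satisfies (6), by our choice of $M$.

Since $\log(e+p/n)\le2\log p$ for large $p$, we have $m\ge C_0(s_++\lambda_j^{-2})$ when $c_0$ is small and $L$ is large. Finally, $\|\gamma\|_2^2\le M_0\Sigma_{jj}\le M_0^2$, and the last two claims follow from the law of large numbers for $\chi_n^2/n$. ∎

### 7.5 Proof of Lemma 4.2

Condition on $(X,y)$, in the events of Lemma 4.1 and of Step 1 in Section 7.3. A coordinate $k$ belongs to $\hat A_t\triangle\hat A_{\beta_j}$ exactly when $\xi_k$ falls between the two weights. Thus $J_t=|\hat A_t\triangle\hat A_{\beta_j}|$ is a sum of independent Bernoulli variables, with mean
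$$\pi_t=\|\omega_\lambda(u_t)-\omega_\lambda(u)\|_1\le C\,\frac{\Delta_t}\lambda\cdot\frac{|\delta|}\lambda .$$
Here we used Cauchy–Schwarz, the support bound in (13) and the Lipschitz bound in Lemma 3.1.

Since $\mathbb Ee^{J_t}\le e^{2\pi_t}$, we have $\mathbb P(J_t>2\pi_t+x)\le e^{-x}$. Let $\kappa_n=(\log p/\sqrt n)^{1/2}\to0$, and take
$$x(t)=\kappa_n^{-1}+2\log(1+|\delta|/\lambda_0^2).$$
The grid has spacing $\lambda_0^2$, so $\sum_{t\in\mathcal T_0}e^{-x(t)}\le4e^{-1/\kappa_n}\to0$.

Using $\log(1+x)\le\sqrt x$ and $\lambda_0^2=\kappa_n^2n^{-1/2}$, we get
$$\lambda_0^2\,x(t)\le\kappa_nn^{-1/2}+2\kappa_n\big(|\delta|n^{-1/2}\big)^{1/2}\le2\kappa_n(|\delta|+n^{-1/2}).$$
As $\lambda\lambda_j=L^3\lambda_0^2$, the lemma holds with $\varepsilon_n=2L^3\kappa_n$. ∎

### 7.6 Proof of Theorem 4.3

By Lemma 4.1, Conditions 3.1–3.3 hold w.h.p. Conditioning on $X$, we may therefore use Steps 1–3 of Section 7.3, whatever the size of $\tilde s$. We now derive (17) a second time, with the roles of the two regressions exchanged.

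**The second expansion.** Condition on $(W,\epsilon,\xi)$. The following events are determined by these variables and hold w.h.p.:

- $W$ satisfies (6);
- $\Delta':=\|W\gamma^w\|_n\le M$;
- $u=W\beta_{-j}+\epsilon$ has the separated $(A,\lambda)$-decomposition of Lemma A.3, with $\Delta\le M$.

Under this conditioning,
$$V'=\hat A_{\beta_j}\cup B\qquad\text{and}\qquad r^o=R_{V'}^\lambda(u)$$
are fixed, while $v\sim N(0,\tau^2I_n)$ satisfies Condition 3.2. We have $|B|\le\|\gamma\|_2^2/(4K\lambda_j)^2\le\lambda_j^{-2}$. So Lemma 3.1 gives $|V'|\le s_++C\lambda_j^{-2}$, and $V'\in\mathcal U$. By Lemma A.1, $b_\lambda(u,1_{U^c})$ is $m/2$-sparse for all $U\in\mathcal U$.

By Lemma A.3, $x_j=W\gamma+v$ has w.h.p. a separated $(B,\lambda_j)$-decomposition. Lemma 3.1 gives $|\hat B\triangle B|\le1+\Delta'^2/\lambda_j^2$. The argument for (7) gives $\Delta'^2\le C\lambda_j^2\tilde s_j$.

Apply Lemma 3.2 with $(x_j,u,\lambda_j,\lambda,V',\gamma^w,v)$ in place of $(u,u',\mu,\mu',V,a^w,\epsilon)$. Its conclusions are uniform in $U$, so they apply to $U=U_t$, with
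$$q_{U_t}\le|\hat A_t\triangle\hat A_{\beta_j}|+1+2\Delta'^2/\lambda_j^2. \tag{19}$$
By (9),
$$|\langle z_t,\bar r_t\rangle_n-\langle r^o,v\rangle_n|\le C\lambda\lambda_j\tilde s_j+C\lambda\lambda_j|\hat A_t\triangle\hat A_{\beta_j}| .$$
We now remove the conditioning and intersect with the events of (15) and Lemma 4.2. This yields (17) with
$$\eta=\langle r^o,v\rangle_n,\qquad \bar s=\tilde s_j .$$

Moreover, (8), (19), Lemma 4.2 and $\|r_t-\bar r_t\|_n\le2M|\delta|$ give
$$\|z_t-P_{V'}^\perp v\|_n+\|r_t-r^o\|_n\le CL\Delta'+o(1),\qquad |U_t\triangle V'|=o(n), \tag{20}$$
uniformly over grid points with $|\delta|\le n^{-1/3}$. By (16) and (20), $\|r^o\|_n=O_P(1)$. Since $r^o$ is independent of $v$, we have $\eta=O_P(n^{-1/2})$.

**Part (i).** Apply Step 4 of Section 7.3 to each of the two expansions.

**Parts (ii) and (iii).** By passing to subsequences, we may assume that $s_*=\tilde s$ for all $n$ or that $s_*=\tilde s_j$ for all $n$. The first case follows from Theorem 3.3, conditionally on $X$.

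In the second case $\Delta'=o_P(1)$. Given $(W,\epsilon,\xi)$, we have $\|P_{V'}^\perp v\|_2^2/\tau^2\sim\chi^2_{n-|V'|}$. So (20) gives
$$\nu_{t_0}=\tau\|r^o\|_n+o_P(1).$$
The vector $r^o$ equals $W\beta^w+\epsilon$ plus a combination of at most $s_++m/2\le m-1$ columns of $W$. Lemma 4.1 therefore gives $\|r^o\|_n\ge M^{-1}$ w.h.p. Finally, $\sqrt n\,\eta/(\tau\|r^o\|_n)$ is standard normal given $(W,\epsilon,\xi)$.

Thus (18) holds, and Step 5 proves (ii). If $\|\beta^w\|_2\to0$, then $\Delta=o(1)$ w.h.p. by Lemma 4.1, and Step 5 proves (iii).

**Part (iv).** Now $\Delta$ and $\Delta'$ are $o_P(1)$. The sets $V$, $V'$ and $U_{\hat\theta}$ have size at most $s_++C\lambda_j^{-2}=o(n)$. Since $(W,V)$ is independent of $\epsilon$ and $(W,V')$ is independent of $v$,
$$\|\epsilon-P_V^\perp\epsilon\|_n+\|v-P_{V'}^\perp v\|_n=o_P(1).$$
By (16) and (20), $\|r_{\hat\theta}-\epsilon\|_n+\|z_{\hat\theta}-v\|_n=o_P(1)$. Hence $\nu_{\hat\theta}=\sigma\tau+o_P(1)$ and $\langle z_{\hat\theta},x_j\rangle_n=\tau^2+o_P(1)$. This gives $n\,\widehat{se}^2=\sigma^2/\tau^2+o_P(1)$. ∎

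### 7.7 Proof of Theorem 4.4

Under $P_0$, let the rows of $(x_j,y,W)$ be standard Gaussian. This model lies in $\Theta(k)$ and has $\beta=0$.

Put $a=\min\{1/4,\sqrt c/2\}$. Let $g\in\mathbb R^{p-1}$ equal $a\lambda_0$ on a uniformly random set of size $k$, and zero elsewhere. Then $\|g\|_2^2=a^2k\lambda_0^2\le1/16$. Under $P_g$, let the rows have covariance $I+\Gamma_g$, where
$$\Gamma_g=\iota\bar g^T+\bar g\iota^T,\qquad \iota=(1,1,0,\dots,0)^T,\qquad \bar g=(0,0,g^T)^T .$$
Its eigenvalues lie within $\sqrt2\|g\|_2$ of one, so Conditions 4.1 and 4.2 hold. The normal equations give
$$\gamma=g,\qquad \beta_{-j}=\frac g{1-\|g\|_2^2},\qquad \beta_j=-\frac{\|g\|_2^2}{1-\|g\|_2^2}.$$
All entries of $\gamma$ and $\beta_{-j}$ are below their cutoffs, so $P_g\in\Theta(k)$. The value of $\beta_j$ is the same for all $g$, and $|\beta_j|\ge a^2k\log p/n$.

Let $g'$ be an independent copy of $g$, and let $J$ be the size of the overlap of their supports. Gaussian integration gives
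$$\int\frac{dP_g\,dP_{g'}}{dP_0}=\det(I-\Gamma_g\Gamma_{g'})^{-n/2}=(1-2g^Tg')^{-n}\le e^{4ng^Tg'}\le p^{cJ}.$$
The moment generating function of a hypergeometric variable is at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4). Hence
$$\mathbb E\,p^{cJ}\le\exp\{k^2p^c/(p-1)\}\to1 .$$
So the mixture of the $P_g$ is at total variation distance $o(1)$ from $P_0$.

It follows that every estimator has error at least $a^2k\log p/(2n)$ with probability at least $1/2-o(1)$ under one of these models. Also, under $P_0$, a uniformly valid interval contains both values of $\beta_j$ with probability at least $1-2\alpha-o(1)$.

For the term $n^{-1/2}$, compare $P_0$ with the model that differs from it only in having $\beta_j=n^{-1/2}$. Their Kullback–Leibler divergence is $1/2$, so their total variation distance is at most $1/2$. Every estimator therefore has error at least $n^{-1/2}/2$ with probability at least $1/4$ under one of the two. Taking the larger of the two error bounds completes the proof. ∎

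### 7.8 Proof of Proposition 5.1

Choose vectors $a_i,b_i,c_i$ ($1\le i\le d$) and $c_0$ that are orthonormal for $\langle\cdot,\cdot\rangle_n$. The columns of $X$ are
$$a_i,\qquad b_i,\qquad w_i=\frac{a_i+b_i}2+\frac{c_i}{\sqrt2},\qquad x_j=\sqrt2\lambda_j\sum_{i=1}^dc_i+\sqrt{1-2d\lambda_j^2}\;c_0 .$$
Let $\beta$ be one on the $a_i$ and $b_i$, and zero elsewhere.

Each block $(a_i,b_i,w_i)$ has Gram eigenvalues $1$ and $1\pm2^{-1/2}$. The column $x_j$ is orthogonal to the $a_i$ and $b_i$, and $\langle x_j,w_i\rangle_n=\lambda_j$. Since $\sqrt d\lambda_j\to0$, the claims about $\Sigma^n$ follow.

The Lasso of $x_j$ on $W$ is zero, so $z=x_j$. Let $h=\hat\beta-\beta$, and let the subscript $(i)$ refer to the column $w_i$. Then
$$\hat\beta_j^{DB}-\beta_j=\langle x_j,\epsilon\rangle_n-\lambda_j\sum_ih_{(i)}. \tag{21}$$
The KKT conditions give
$$\|h\|_2\le4\big(\|X^T\epsilon/n\|_2+\lambda\sqrt p\big)=O_P(\sqrt d\lambda_0)=o_P(1).$$
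Thus $\hat\sigma\to1$ in probability, $\lambda_jh_j=o_P(n^{-1/2})$, and w.h.p. all fitted coefficients of the $a_i$ and $b_i$ are positive. The residual then has inner product $\lambda$ with each $a_i$ and $b_i$. With $\zeta_i=\sqrt2\langle c_i,\epsilon\rangle_n$, it follows that
$$\langle w_i,y-X\hat\beta\rangle_n=\lambda+\tfrac12\big(\zeta_i-2\lambda_jh_j-h_{(i)}\big).$$

W.h.p. $\max_i|\zeta_i-2\lambda_jh_j|<4\lambda$. If $\hat\beta_{(i)}<0$, the KKT condition would force $h_{(i)}>0$, contradicting $\beta_{(i)}\ge0$. So $\hat\beta_{(i)}\ge0$, and the KKT conditions give
$$h_{(i)}=\max\{\zeta_i-2\lambda_jh_j,\ -\beta_{(i)}\}. \tag{22}$$

The argument used only that the coefficients of the $a_i$ and $b_i$ are at least $1/2$, that those of the $w_i$ are nonnegative, and that the noise level tends to one. Hence (21), (22) and the bound on $h$ also hold for the bootstrap sample, with $\hat\beta$ in place of $\beta$.

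Let $\varrho_n=\lambda_jd\sqrt{2/n}$, so that $\varrho_n\gg n^{-1/2}$. Let $Z$ and $Z'$ be independent standard normal variables. By (21), (22) and the law of large numbers,
$$\frac{\hat\beta_j^{DB}-\beta_j}{\varrho_n}\to-\mathbb E\max\{Z',0\},\qquad \frac{\hat\beta_j^{*,DB}-\hat\beta_j}{\varrho_n}\to-\mathbb E\max\{Z',-Z_+\}$$
in probability. The two limits differ. Both $q^*_{\alpha/2}/\varrho_n$ and $q^*_{1-\alpha/2}/\varrho_n$ converge in probability to the second, so the coverage tends to zero. ∎

## A Some technical lemmas

The first lemma is a weighted version of the sparsity bounds of Zhang and Huang (2008).

**Lemma A.1.** *Let $u$ have a $(V,\mu)$-decomposition. Let $D$ be the set on which $\omega$ differs from $1_{V^c}$, assume $|D|\le2N$, and put $q=|D|+\|f\|_n^2/\mu^2$. Then $b=b_\mu(u,\omega)$ is unique and $m/2$-sparse. With $h=b-b^o$,*
$$|\operatorname{supp}(b)\setminus V|\le37M^4q,\qquad \|Wh\|_n\le M\mu\sqrt{2q},\qquad \|h\|_2\le M^2\mu\sqrt{2q}.$$

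*Proof.* Let $F=V\cup D$. Call $J\supseteq F$ admissible if $|J\setminus F|\le36M^4q$. Since $q\le3N$, admissible sets have size at most $112M^4N\le m/2$. By (6), problem (2) restricted to an admissible set has a unique minimizer. Choose the admissible $J$ with the smallest minimum value. Let $b$ be its minimizer and $h=b-b^o$.

Multiply the KKT conditions on $J$ by $h_k$ and sum. With $\varsigma_k\in\partial|b_k|$, we get
$$\|Wh\|_n^2=\langle Wh,f\rangle_n+\sum_{k\in J}h_k\big(\langle x_k,e\rangle_n-\mu\omega_k\varsigma_k\big).$$
For $k\in V$, the summand is at most $\mu\omega_k|h_k|$. For $k\notin V$ we have $h_k=b_k$, and the summand is at most $\mu(1/2-\omega_k)|h_k|$. The sum is therefore at most
$$\mu\|h_D\|_1\le M\mu\sqrt{|D|}\,\|Wh\|_n .$$
Hence $\|Wh\|_n\le\|f\|_n+M\mu\sqrt{|D|}\le M\mu\sqrt{2q}$. The bound on $\|h\|_2$ follows from (6).

Let $E=\{k\notin F:|\langle x_k,u-Wb\rangle_n|\ge\mu\}$. For $k\in E$ we have $|\langle x_k,f-Wh\rangle_n|\ge\mu/2$. By (6), every $E'\subseteq E$ with $|E'|\le m$ satisfies
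$$|E'|\mu^2/4\le M^2\|f-Wh\|_n^2\le9M^4\mu^2q .$$
Since $36M^4q<m$, this forces $|E|\le36M^4q$. Thus $F\cup E$ is admissible, and it contains the support of $b$.

By the choice of $J$, $b$ is also the minimizer on $F\cup E$, so it satisfies the KKT conditions there. Outside $F\cup E$ the KKT inequalities are strict. Hence $b$ solves (2). All solutions share the same fitted value, so they all vanish outside $F\cup E$, and uniqueness follows. Finally, $|\operatorname{supp}(b)\setminus V|\le|D|+|E|\le37M^4q$. ∎

**Lemma A.2.** *If $b=b_\mu(u,\omega)$ and $b'=b_\mu(u',\omega')$ are both $m/2$-sparse, then*
$$M^{-1}\|b-b'\|_2\le\|W(b-b')\|_n\le\|u-u'\|_n+M\mu\|\omega-\omega'\|_2 .$$

*Proof.* Let $g=b-b'$, and let $\varsigma,\varsigma'$ be the subgradients in the two KKT systems. Subtracting the systems gives
$$\|Wg\|_n^2=\langle Wg,u-u'\rangle_n-\mu\sum_k\omega_kg_k(\varsigma_k-\varsigma_k')-\mu\sum_k(\omega_k-\omega_k')g_k\varsigma_k' .$$
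The first sum is nonnegative by monotonicity of the subdifferential. The second is at most $\|\omega-\omega'\|_2\|g\|_2$ in absolute value. The claim follows because (6) gives $\|g\|_2\le M\|Wg\|_n$. ∎

**Lemma A.3.** *Let $u=W(a+a^w)+\epsilon$, with $\epsilon$ as in Condition 3.2 and $\mu\in\{\lambda,\lambda_j\}$. Let $a$, $a^w$ and $V\in\mathcal U$ be nonrandom, with $\operatorname{supp}(a)\subseteq V$ and $\|Wa^w\|_n^2\le N\mu^2$. Define*
$$b_V^o=a_V+(W_V^TW_V)^{-1}W_V^T\epsilon,\qquad b^o_{V^c}=0,\qquad f=Wa^w,\qquad e=P_V^\perp\epsilon .$$
*With probability at least $1-4/p$, this is a $(V,\mu)$-decomposition and $\|b^o-a\|_\infty\le\mu/2$. On that event it is separated if $|a_k|\ge4K\mu$ for all $k\in V$.*

*Proof.* By (6), each entry of $W^Te/n$ and of $b^o-a$ has the form $c^T\epsilon$ for a fixed vector $c$ with $\|c\|_2\le M/\sqrt n$. Since $\mu\ge4M^2\lambda_0$,
$$\mathbb P(|c^T\epsilon|>\mu/2)\le2\exp\{-n\mu^2/(8M^4)\}\le2p^{-2}.$$
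A union bound over at most $2p$ entries completes the proof. ∎
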